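# The Communication Cost of Nonnegative Matrix Factorization with Row and Column Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sketched algorithm of Qian et al. for distributed nonnegative matrix factorization (NMF), each of $N$ nodes stores a block of rows and a block of columns of the input, and produces only the matching rows of the two factors. We ask how many bits such a cluster must exchange in total to approach the *global* optimum. The answer is governed by a similarity parameter $\rho$, which compares the Gram matrices of one node with the global ones. For an $m\times n$ matrix of Frobenius norm at most 1 and factorization rank $k$, we give a randomized protocol with squared error at most $\mathrm{OPT}+\varepsilon\max\{\mathrm{OPT},\delta\}$ that exchanges
$$k^{O(1)}\,(N\varepsilon^{-4}+\rho\,\varepsilon^{-2}+\varepsilon^{-10})\,\operatorname{polylog}\big(mn/(\varepsilon\delta)\big)$$
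bits. Local computation is not charged, and it includes an exhaustive search at one node. We always have $\rho\le1/\max\{\mathrm{OPT},\delta\}$. A random partition of a matrix with small leverage scores has $\rho=O(N)$ with probability 0.95. Conversely, for every fixed $k\ge3$, small $\varepsilon$ and $\rho$ above a constant, two nodes need $\Omega(\rho/\varepsilon^2)$ bits on matrices with $O(\rho/\varepsilon^2)$ rows and columns. If the nodes store only columns, they need $\Omega(n)$ bits even for constant $\rho$ and a small constant $\varepsilon$.

## 1 Introduction

Nonnegative matrix factorization approximates a matrix $M\in\mathbb R_+^{m\times n}$ by a product $UV^\top$ with $U\in\mathbb R_+^{m\times k}$ and $V\in\mathbb R_+^{n\times k}$. We denote the best squared error by
$$\mathrm{OPT}=\min_{U,V\ge0}\|M-UV^\top\|_F^2 .$$
Large matrices are spread over a cluster, where communication becomes a main cost.

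Qian et al. [1] reduce this cost with their algorithm DSANLS. It stores the matrix twice, once by rows and once by columns. The factors stay distributed, and only sketches of them cross the network. Since no node has to learn a whole factor, the size of the output no longer bounds the communication from below. Their analysis, however, covers the cost of one iteration and convergence to stationary points. It leaves open whether *an entire factorization, with nearly optimal error, can be obtained with communication that hardly depends on the size of the matrix.*

Without sign constraints, known sketches [6], [7] give a positive answer. Nonnegativity raises two obstacles. First, a single column can decide which of many distant factorizations is best, so a small sample of columns does not represent the problem. Second, the error of sampling by norms is proportional to $\|M\|_F^2$, which may be far larger than $\mathrm{OPT}$.

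The double storage overcomes both obstacles. A node that holds full columns sees a part of every row, and a node that holds full rows sees a part of every column. One node can therefore form a *proxy* for every row and column in the cluster. The proxies alone are not accurate enough for a $(1+\varepsilon)$-approximation. We show that they can be corrected, for all candidate factorizations at once, by sampling where they are wrong. The number of samples depends on how similar that node's data is to the whole, and we prove that this dependence is necessary.

Our contributions are the following. They concern communication only, with shared randomness and unrestricted local computation.

- We give a protocol, *proxy sampling NMF* (PSNMF), with the guarantee stated in the abstract (Theorem 1). It needs no separability, rank or conditioning assumption on the factors. For fixed $k,N,\varepsilon,\rho$ and inverse-polynomial $\delta$, its total communication is polylogarithmic in $mn$. To our knowledge, no earlier NMF protocol combines such a cost with a guarantee relative to the global optimum.
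- If the leverage scores are small and the partition is random, the cost is $\operatorname{poly}(k,1/\varepsilon,\log(mn/\delta))$ bits per node on average (Corollary 1).
- For every fixed $k\ge3$, the term $\rho/\varepsilon^2$ is optimal up to logarithmic factors (Theorem 2). Unconstrained low-rank approximation has no such term.
- With column blocks alone, linear communication is needed even when $\rho=O(1)$ (Theorem 3). The second copy of the matrix can thus save an exponential amount of communication.

Sec. 2 defines the model and reviews earlier work. Sec. 3 presents PSNMF and its analysis. Sec. 4 proves the lower bounds, and Sec. 5 concludes. The longer proofs are in the appendices.

**Notations.** $A_{I:}$ and $A_{:J}$ are the submatrices of $A$ with rows in $I$ and with columns in $J$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^\dagger$ for the pseudoinverse, $A_k$ for a best rank-$k$ approximation, and $\preceq$ for the semidefinite order. We assume $k\le\min\{m,n\}$ and $N\le m+n$.

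## 2 Background and Related Work

### 2.1 Preliminary

#### 2.1.1 Data Partitioning and Cost Model

The row indices are partitioned into $I_1,\dots,I_N$ and the column indices into $J_1,\dots,J_N$. Node $r$ *owns* the indices in $I_r$ and $J_r$. It stores $M_{I_r:}$ and $M_{:J_r}$, and it must output $U_{I_r:}$ and $V_{J_r:}$. This is the layout of [1].

We count all bits sent between nodes. The nodes share random numbers and compute locally in exact real arithmetic at no charge. An All-Reduce of $s$ numbers of $b$ bits costs $O(Ns(b+\log N))$ bits. We call node 1 the *leader* and write
$$C=M_{:J_1},\qquad R=M_{I_1:}.$$

We scale the input so that $\|M\|_F\le1$. For parameters $\varepsilon,\delta\in(0,1)$, put
$$\mathrm{OPT}_\delta=\max\{\mathrm{OPT},\delta\},\qquad w=\big\lceil\log_2\big(2mn/(\varepsilon\delta)\big)\big\rceil .$$
The floor $\delta$ fixes the working precision.

#### 2.1.2 Similarity

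**Definition 1 (similarity).** The similarity parameter $\rho$ is the least number $\rho\ge1$ such that
$$MM^\top\preceq\rho\,(CC^\top+\mathrm{OPT}_\delta I),\qquad M^\top M\preceq\rho\,(R^\top R+\mathrm{OPT}_\delta I).\tag{1}$$

Thus every direction that is well above the noise level must be visible in the leader's blocks. Relative condition numbers of this kind are standard in distributed optimization [15]. Since $\|M\|\le1$, every partition satisfies $\rho\le1/\mathrm{OPT}_\delta$. For example, if $\|M\|_F=1$ and the best relative error is at least 5%, then $\rho\le400$ for all $m$ and $n$.

#### 2.1.3 Standard Tools

**Fact 1 (Gaussian sketches [8], [18]).** Let $S\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1/d)$ entries. Fix a matrix $E$ with $p$ rows and a matrix $L\in\mathbb R^{p\times s}$ with orthonormal columns, where $d\ge16s$. With probability $1-O(e^{-\Omega(d)})$,
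$$\sigma_{\min}(SL)\ge\tfrac12,\qquad 0.9\|E\|_F\le\|SE\|_F\le1.1\|E\|_F,\qquad \|SE\|\le2\|E\|+\|E\|_F/\sqrt d .$$

**Fact 2 (matrix Chernoff [16]).** Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le\lambda$ and $\sum_i\mathbb EX_i=\mu I$. Then $\sum_iX_i\succeq\mu I/2$ with probability at least $1-ke^{-\mu/(8\lambda)}$.

**Fact 3 (set disjointness [17]).** Two parties holding subsets of $\{1,\dots,\ell\}$ need $\Omega(\ell)$ bits to decide, with probability $2/3$, whether the subsets intersect. This holds with shared randomness.

We also use the median-of-means estimator. For $\theta\le1$, it estimates a mean to within $\theta$ standard deviations, with failure probability $p$, from $O(\theta^{-2}\log(1/p))$ samples.

### 2.2 Related Work

#### 2.2.1 Distributed Factorization

MPI-FAUN [2] and DID [3] communicate, in each iteration, an amount that grows polynomially with the matrix dimensions. DSANLS [1] sends $O(kd)$ numbers per node and iteration, where the recommended sketch size $d$ is a fixed fraction of the dimension. None of these methods is guaranteed to approach $\mathrm{OPT}$. For principal component analysis, optimal protocols are known [4], [5]. They deliver a whole basis, so their cost is linear in one dimension.

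#### 2.2.2 Matrix Sketching and Sampling

Our first step is the two-sketch reconstruction of Clarkson and Woodruff [6] and Tropp et al. [7]. Chaudhry and Rebrova [9] prove constant-factor guarantees for NMF from sketches, whose size is again linear in the dimension.

Sampling the *difference* between the cost of a point and the cost of a substitute is a known device for coresets [10]. Used directly in our setting, it gives a bound quadratic in $\rho$. Lemma 4 adds a thresholding iteration that makes the bound linear.

#### 2.2.3 Complexity of NMF

NMF is NP-hard [19], even at rank two [14]. Describing large factors by a few parameters and searching over these parameters goes back to Arora et al. [12] and Moitra [13]. Razenshteyn et al. [11] combine this idea with sketching for weighted low-rank approximation. The descriptions that we need must also be stable under errors in the proxies.

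Our lower bound uses the rotating-triangle gadget of [12], [13], with which Moitra showed that small submatrices do not certify nonnegative rank. We adapt it so that the inputs remain hidden although the matrix is stored twice.

## 3 PSNMF: Proxy Sampling NMF

In Secs. 3.1–3.5 the nodes are given a scale $\Lambda$ with $\mathrm{OPT}_\delta\le\Lambda\le1$. They aim for error $\mathrm{OPT}+O(k^3\varepsilon\Lambda)$, and we assume $k^3\varepsilon\le1$. The proof of Theorem 1 rescales $\varepsilon$ and finds $\Lambda$. We fix an optimal product $X^*=U^*V^{*\top}$ for the analysis.

To *round* a number means to round it to the grid of multiples of $2^{-cw}$. All transmitted numbers have magnitude $2^{O(w)}$, so each takes $O(w)$ bits. Rounding errors are amplified by at most $2^{O(w)}$, with an exponent independent of $c$. We choose the constant $c$ large and call these errors *negligible*. "With high probability" means with probability at least $1-2^{-cw}$.

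### 3.1 Compressing the Matrix

Put $\tau=\varepsilon\sqrt{\Lambda/k}$. The first step replaces every row and column by a short vector.

**Lemma 1.** *With $O(N(k/\varepsilon^2+w)^2w)$ bits and with high probability, the nodes obtain a matrix*
$$\tilde M=P\Sigma^{-1}Q^\top,\qquad P^\top P=Q^\top Q=\Sigma^2,$$
*such that $\|M-\tilde M\|=O(\tau)$ and $\|M-\tilde M\|_F^2=O(\Lambda)$. Here $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_t)$ is known to all nodes, $\sigma_1\ge\dots\ge\sigma_t\ge\tau$, and $t=O(k/\varepsilon^2)$. Each row $p_i$ of $P$ and each row $q_j$ of $Q$ is known to its owner.*

We call the indices $l\le k$ with $\sigma_l^2\ge\Lambda$ the *head* and the others the *tail*. Since $\|\tilde M-X^*\|_F^2=O(\Lambda)$,
$$\sum_{l\in\text{tail}}\sigma_l^2=O(k\Lambda).\tag{2}$$
Let $p_i^\flat$ be $p_i$ rounded and with its tail set to zero. Define $q_j^\flat$ in the same way.

### 3.2 Describing Factors by Rules

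A *rule* is a pair $(A,T)$ with $A\in\mathbb R^{k\times k}$ invertible, $T\in\mathbb R^{k\times t}$ and $\|T\|\le2$. It turns a compressed row $p$ into a row of a factor:
$$u(p)=\arg\min_{u\ge0}\|Au-Tp\| .$$
The vector $\phi(p)=Au(p)$ is the projection of $Tp$ onto the convex cone $A\mathbb R_+^k$. Hence $\phi$ is 2-Lipschitz and $\phi(0)=0$.

Let $\mathcal R$ be the set of rules with entries on the grid and $\|A\|,\|A^{-1}\|\le2^{c_1w}$, for a suitable constant $c_1$ independent of $c$. Then $\log|\mathcal R|=O(k^2w/\varepsilon^2)$. A row rule $(A,T)$ applied to the $p_i$ defines $U$. A column rule $(B,T')$ applied to the $q_j$ defines $V$.

**Lemma 2.** *Some pair of rules in $\mathcal R$ satisfies*
$$\|\tilde M-UV^\top\|_F^2\le\|\tilde M-X^*\|_F^2+O(\varepsilon\Lambda)$$
*together with*
$$\|UB^{-1}\|^2=O(k),\qquad\|VA^{-1}\|^2=O(k),\qquad\|A^{-\top}B^{-1}\|^2=O\!\Big(\frac{k}{\varepsilon\Lambda}\Big).\tag{3}$$

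The bounds (3) express stability. They hold even if the optimal factors are rank deficient.

### 3.3 Generation of Proxies

The leader knows the entries of every row in the columns $J_1$, and so does the owner of that row. Both can use these entries to predict $p_i^\flat$.

**Lemma 3.** *With $O(N(k+w)^2w)$ bits and with high probability, the nodes obtain proxies $\hat p_i$, supported on the head, such that*
$$\sum_i\|p_i^\flat-\hat p_i\|^2=O(k\rho\Lambda).$$
*Each $\hat p_i$ is known to the leader and to the owner of $i$. The same holds for the columns.*

Lemmas 1–3 are proved in Appendix A.

### 3.4 Sampling against Proxies

We begin with a basic sampling step. Suppose that $g,g'\in\mathbb R^m$ satisfy $\big||g_i|-|g_i'|\big|\le e_i$, and that index $i$ is drawn with probability $\pi_i\ge e_i^2/D$. Then $(g_i^2-g_i'^2)/\pi_i$ has mean $\|g\|^2-\|g'\|^2$. Its second moment is at most
$$D\sum_i(|g_i|+|g_i'|)^2\le D(\|g\|+\|g'\|)^2 .$$
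Consider a finite family $\mathcal F$ of such pairs with common bounds $e_i$. From $O((1+D/\nu^2)(\log|\mathcal F|+w))$ samples, the median of means estimates every difference $\|g\|^2-\|g'\|^2$, with high probability, to within
$$\nu\,(\|g\|+\|g'\|).\tag{4}$$

If $g'$ is computed from the proxies, then $\|g'\|$ can be much larger than $\|g\|$, and (4) is too weak. The next lemma removes this loss.

**Lemma 4.** *Suppose that each index $i$ has a record $a_i$, known to its owner, and a proxy $\hat a_i$, known to its owner and to the leader. Let $\sum_i\|a_i-\hat a_i\|^2\le\Delta\le2^{O(w)}$ and $\nu\ge2^{-O(w)}$. Let $\mathcal F$ be a finite public family of 1-Lipschitz real functions, and put $g^f=(f(a_i))_i$. With high probability, the leader obtains numbers $b_f$ with*
$$\|g^f\|\le b_f\le\|g^f\|+\nu\qquad\text{for all }f\in\mathcal F .$$
*It receives $O((1+\Delta/\nu^2)(\log|\mathcal F|+w)\log w)$ records. The remaining communication is $O(w)$ bits per record and per node.*

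*Proof.* Let $e_i$ be $\|a_i-\hat a_i\|$ rounded upward. Each node reports its share of $D=\sum_ie_i^2\le2\Delta+\nu^2$. The leader knows $\hat g^f=(f(\hat a_i))_i$. It starts from $b_f=\|\hat g^f\|+\sqrt D$, which lies between $\|g^f\|$ and $\|g^f\|+2\sqrt D$. It then improves these upper bounds in rounds.

In each round, the leader chooses a vector $\beta\ge0$ such that
$$\|\beta\|^2\le D,\qquad\big\|(|\hat g^f|-\beta)_+\big\|\le b_f\quad\text{for all }f.$$
These conditions involve only data that the leader has. They are satisfied by $\beta=e$, because $(|\hat g_i^f|-e_i)_+\le|g_i^f|$.

Put $g'^f=(|\hat g^f|-\beta)_+$. Then $\big||g_i^f|-g_i'^f\big|\le e_i+\beta_i$. The leader draws fresh indices with probabilities proportional to $e_i^2+\beta_i^2$, which are at least $(e_i+\beta_i)^2/(4D)$. It samples the $\beta$ part itself. For the $e$ part, it picks a node according to its share and lets that node pick the index. In both cases the owner returns $(i,a_i,e_i)$.

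The leader knows $\|g'^f\|$, and both norms in (4) are at most $b_f$. It therefore estimates $\|g^f\|^2$ to within $2\nu b_f$. Adding $2\nu b_f$ to the estimate gives a new bound $b_f'$ with
$$\|g^f\|^2\le b_f'^2\le\|g^f\|^2+4\nu b_f .$$
The excess $x=b_f-\|g^f\|$ thus becomes at most $2\nu+2\sqrt{\nu x}$. So $y=\max\{1,x/(16\nu)\}$ becomes at most $\sqrt y$. After $O(\log w)$ rounds we have $x\le32\nu$. Replacing $\nu$ by $\nu/32$ completes the proof. ∎

### 3.5 Choosing the Rules

For a row rule, let $Y$ have rows $(p_i,\phi(p_i))\in\mathbb R^{t+k}$, and put $G=Y^\top Y$. Define $Y'$ and $G'$ likewise for a column rule. With $\Omega=\operatorname{diag}(\Sigma^{-1},-A^{-\top}B^{-1})$, we have
$$\tilde M-UV^\top=Y\Omega Y'^\top,\qquad\|\tilde M-UV^\top\|_F^2=\operatorname{tr}(\Omega^\top G\,\Omega\,G').\tag{5}$$
The error of a pair of rules is thus determined by one small Gram matrix for the rows and one for the columns.

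Let $Y^\flat$ have rows $(p_i^\flat,\phi(p_i^\flat))$, and put $G^\flat=Y^{\flat\top}Y^\flat$. Let $\Pi$ be the coordinate projector onto the head and the last $k$ coordinates.

**Lemma 5.** *With $(kw)^{O(1)}(N+\rho\,\varepsilon^{-2}+\varepsilon^{-10})$ bits and with high probability, the leader obtains for every row rule in $\mathcal R$ a matrix $G_+$ such that*
$$G\preceq G_+\preceq G+O(\varepsilon)\,(G^\flat+\Lambda\Pi+\varepsilon^2\Lambda I).$$
*It obtains corresponding matrices $G_+'$ for the column rules.*

The proof is in Appendix B. Algorithm 1 collects the steps.

> **Algorithm 1: PSNMF at scale $\Lambda$**
>
> **Input on node $r$:** $M_{I_r:}$ and $M_{:J_r}$.
>
> 1. Compute the compressed rows and columns (Lemma 1).
> 2. Compute the proxies (Lemma 3).
> 3. The leader samples records and forms $G_+$ and $G_+'$ for all rules (Lemma 5).
> 4. The leader broadcasts a pair of rules that minimizes $\operatorname{tr}(\Omega^\top G_+\Omega G_+')$.
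> 5. Node $r$ applies these rules to its own $p_i$ and $q_j$, and returns $U_{I_r:}$ and $V_{J_r:}$.

Step 4 examines $(2mn/(\varepsilon\delta))^{O(k^2/\varepsilon^2)}$ pairs, and this search needs no communication. The complete protocol PSNMF runs Algorithm 1 at decreasing scales, as described in Appendix B.

### 3.6 Theoretical Analysis

#### 3.6.1 Error and Communication

**Theorem 1.** *Let $M\in\mathbb R_+^{m\times n}$ with $\|M\|_F\le1$ be stored as in Sec. 2.1.1, under any partition, and let $\varepsilon,\delta\in(0,1)$. With probability at least 0.99, PSNMF returns nonnegative factors with*
$$\|M-UV^\top\|_F^2\le\mathrm{OPT}+\varepsilon\,\mathrm{OPT}_\delta$$
*and exchanges at most*
$$(kw)^{O(1)}\Big(\frac N{\varepsilon^4}+\frac\rho{\varepsilon^2}+\frac1{\varepsilon^{10}}\Big)$$
*bits. The nodes need not know $\mathrm{OPT}$ or $\rho$.*

The proof is in Appendix B.

When $\delta\le\mathrm{OPT}$, the result is a pure $(1+\varepsilon)$-approximation. This is easy to arrange for a matrix of rank greater than $k$ with integer entries at most $b$. Such a matrix has a nonzero integer minor of order $k+1$, so its $(k+1)$-st singular value is at least $((k+1)b)^{-k}$. After scaling, we can therefore take $\delta\le\mathrm{OPT}$ with $w=O(k\log(mnb/\varepsilon))$.

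#### 3.6.2 Random Partitions

The *leverage scores* of $M_k$ are the squared row norms of its matrices of left and right singular vectors.

**Corollary 1.** *Suppose that all leverage scores of $M_k$ are at most $1/(8N\ln(40k))$. Assign each row and each column independently to a uniformly random node. With probability at least 0.95 we have $\rho\le10N$, and the bound in Theorem 1 is then $N\,(kw/\varepsilon)^{O(1)}$.*

*Proof.* Let $L$ hold the right singular vectors of $M_k$. By Fact 2, $L_{J_1:}^\top L_{J_1:}\succeq I/(2N)$ with probability at least $39/40$. In that case $\|x^\top M_k\|\le\sqrt{2N}\,\|x^\top(M_k)_{:J_1}\|$ for all $x$. Since $\|M-M_k\|^2\le\mathrm{OPT}$,
$$\|x^\top M\|\le\sqrt{2N}\,\|x^\top C\|+(\sqrt{2N}+1)\sqrt{\mathrm{OPT}}\,\|x\| .$$
The Cauchy–Schwarz inequality gives the first half of (1) with constant $10N$. The second half is symmetric. ∎

For incoherent matrices, whose leverage scores are $O(k/\min\{m,n\})$, the hypothesis allows $N$ up to a constant times $\min\{m,n\}/(k\log2k)$.

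## 4 Communication Lower Bounds

**Theorem 2.** *For every $k\ge3$ there are constants $\varepsilon_0,\rho_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\rho\ge\rho_0$. There is a family of two-node inputs with*
$$m,n=O(\rho/\varepsilon^2),\qquad\|M\|_F\le1,\qquad\mathrm{OPT}\ge n^{-O(1)},$$
*on which any protocol that returns a $(1+\varepsilon)$-approximation with probability $2/3$ needs $\Omega(\rho/\varepsilon^2)$ bits. All these inputs satisfy (1), whichever node is the leader.*

For fixed $k\ge3$ and two nodes, Theorems 1 and 2 match up to logarithmic factors when $\varepsilon$ is a small constant or $\rho\ge\varepsilon^{-8}$. Constants in this section may depend on $k$.

### 4.1 The Hard Matrices

We first take $k=3$. Let $\bar\rho\ge1$ and $\eta\le1/2$ be parameters, and put
$$\ell=\lfloor\bar\rho/\eta^2\rfloor,\qquad K=3\ell,\qquad h=K^{-2}.$$
We assume that $\ell$ is large.

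**Triangles.** For $i=1,\dots,K$, let $a_i$ and $b_i$ be the unit vectors in the plane at angles $2\pi i/K$ and $(2i+1)\pi/K$. For $j=1,\dots,\ell$, define
$$\mathcal T_j=\{x: a_i^\top x\le1\text{ for all }i\equiv j\ (\mathrm{mod}\ \ell)\}.$$
This is an equilateral triangle whose vertices are the three corresponding points $-2a_i$. The intersection of all $\mathcal T_j$ is the regular polygon with vertices $z_i=b_i/\cos(\pi/K)$.

**Rows.** Define a matrix $H$ with three columns as follows.

- Node 1 owns the two *strong* rows $(\pm1,0,2)$.
- Node 2 owns the two strong rows $(0,\pm1,2)$.
- Each node owns a copy of the $K$ *weak* rows $(b_i^\top,\,2\cos(\pi/K))/\sqrt{\bar\rho K}$.

Then $H^\top H=\operatorname{diag}(\alpha,\alpha,\alpha')$ with $\alpha=2+1/\bar\rho$ and $16\le\alpha'\le24$.

For $x\in\mathbb R^2$, write $[x]=H(x^\top,1)^\top$. Every $[-2a_i]$ is nonnegative. Hence the cone $\mathcal K_j$ generated by $\{[x]:x\in\mathcal T_j\}$ has three nonnegative generators.

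For $r=1,2$, let $g_r$ have entries $\pm\alpha/2$ on the strong rows of node $r$ and zeros elsewhere. Its orthogonal projection onto the range of $H$ is $He_r$, where $e_r$ is a coordinate vector. The remainder has squared norm $\alpha/(2\bar\rho)\le2/\bar\rho$.

**Columns.** Node $r$ receives signs $s_{r,1},\dots,s_{r,\ell}\in\{\pm1\}$ and owns two kinds of columns.

- It owns the $K$ *anchors* $\ell^9[z_i]$.
- For each $j$, fix an edge normal $a$ of $\mathcal T_j$ whose $r$-th coordinate $a^{(r)}$ is at least $1/2$. Node $r$ owns the *probe*
$$[(1+h)a]+\frac{s_{r,j}\,\eta h}{a^{(r)}}\,g_r .$$

The resulting matrix $M$ is nonnegative. The signs of node $r$ affect only entries whose row and column both belong to node $r$. Each node can therefore build both of its blocks from its own signs. We analyze $M$ before scaling it to norm at most 1.

### 4.2 Nearly Optimal Factorizations

All anchors lie in every $\mathcal K_j$. The probes distinguish these cones.

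**Lemma 6.** *The sum of the squared distances from the probes to $\mathcal K_j$ is*
$$F(j)=\chi^2h^2\big[(1+\eta s_{1,j})^2+(1+\eta s_{2,j})^2\big]+F_\perp .$$
*Here $\chi=(1/\alpha+1/\alpha')^{-1/2}$, and $F_\perp\in[0,16h^2]$ depends neither on $j$ nor on the signs.*

*Proof.* The components outside the range of $H$ contribute $F_\perp\le2\ell(2\eta h)^2\cdot2/\bar\rho\le16h^2$.

The component of a probe inside the range is $[x]$, where $x=(1+h)a+s\eta h\,e_r/a^{(r)}$. Thus $a^\top x=1+h(1+\eta s)$. Every other normal $a_i$ satisfies
$$a_i^\top x\le(1+h)\cos(2\pi/K)+2\eta h\le(1+h)(1-8h)+h\le1 .$$
So $x$ lies in all triangles but its own.

For its own triangle, $x$ is within $O(h)$ of the midpoint of the violated edge. The distance from $[x]$ to the cone is therefore its distance to the plane of that facet, which is $\chi(a^\top x-1)$. ∎

The anchors exclude every other cone.

**Lemma 7.** *Let $\zeta=O(\ell^{-9})$. Suppose that every $[z_i]$ is within distance $\zeta$ of the cone generated by the columns of $U\in\mathbb R_+^{m\times3}$. Then, for some $j$, the normalized columns of $U$ are within $O(\zeta\ell^2)$ of the three normalized generators of $\mathcal K_j$.*

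The proof is in Appendix C. Both there and below, we use the following bound on coefficients:
$$\|Uv\|\ge\|v\|\qquad\text{if }v\ge0\text{ and }U\ge0\text{ has unit columns}.\tag{6}$$

### 4.3 Reduction from Set Disjointness

*Proof of Theorem 2.* Take $\eta=c_0\varepsilon$ for a large constant $c_0$. If $\varepsilon_0$ is small enough, then $\eta\le1/2$ and $\ell$ is large.

*The optimum.* Lemma 6 gives $\mathrm{OPT}\le\min_jF(j)=O(h^2)$, with a constant independent of $c_0$. Any factorization with error at most 1 satisfies the hypothesis of Lemma 7 with $\zeta=\ell^{-9}$, and so determines an index $j$. By (6), replacing its cone by $\mathcal K_j$ changes the distance of each probe by $O(\ell^{-7})$. Its squared error is therefore at least $F(j)-O(\ell^{-6})$. In particular, $\mathrm{OPT}=\Theta(h^2)$.

*The gap.* Call $j$ *common* if $s_{1,j}=s_{2,j}=-1$. If a common index exists, then every index that is not common has
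$$F(j)\ge\min F+4\chi^2\eta h^2 .$$
We have $\eta h^2=\Omega(\ell^{-4.5})$. For large $c_0$ and $\ell$, this gap exceeds $\varepsilon\,\mathrm{OPT}+O(\ell^{-6})$. Every $(1+\varepsilon)$-approximation then determines a common index.

*Decoding.* Node 1 knows two strong entries of each column of $U$. Their ratio gives the first coordinate of a vertex of $\mathcal T_j$ to within $O(\ell^{-7})$. Distinct first coordinates of the points $-2a_i$ differ by $\Omega(\ell^{-2})$, and each belongs to at most two points. So node 1 can list $O(1)$ candidates for $j$.

It sends these candidates, with its signs at them, to node 2, which checks whether one is common. This decides whether the sets $\{j:s_{r,j}=-1\}$ intersect, at an extra cost of $O(\log\ell)$ bits. By Fact 3, the protocol uses $\Omega(\ell)=\Omega(\bar\rho/\varepsilon^2)$ bits.

*Similarity.* Write $M=M^\circ+E$, where $E$ collects the terms in $g_1$ and $g_2$. Then
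$$\|E\|_F^2=O(\ell\eta^2h^2)=O(\bar\rho\,\mathrm{OPT}),$$
and $E$ vanishes on the weak rows and on the anchors.

For $y\in\mathbb R^3$, the weak entries of $Hy$ at either node carry an $\Omega(1/\bar\rho)$ fraction of $\|Hy\|^2$. Hence $\|M^\circ x\|^2=O(\bar\rho)\|Rx\|^2$. Also $\|x^\top M^\circ\|^2=O(K\ell^{18})\|H^\top x\|^2$, while the anchors of either node give $\|x^\top C\|^2=\Omega(K\ell^{18})\|H^\top x\|^2$. Thus (1) holds with a constant times $\bar\rho$. We call this constant $\rho_0$ and take $\bar\rho=\rho/\rho_0$.

Dividing $M$ by $\ell^{10}$ makes its norm at most 1, preserves (1), and leaves $\mathrm{OPT}\ge\ell^{-O(1)}$.

*Larger ranks.* For $k>3$, append $k-3$ diagonal blocks of size $2\times2$ with all entries $\ell^9$, before scaling. Each node owns one row and one column of each block. The upper bound on $\mathrm{OPT}$ is unchanged, and each new block satisfies (1) with constant 2.

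Consider a factorization with error at most 1, where $U$ has unit columns. In the representation of a new column, some column of $U$ has coefficient at least $\ell^9/k$. By nonnegativity, that column has norm $O(\ell^{-9})$ outside the rows of the block. Different blocks give different columns. By (6), deleting these $k-3$ columns changes the old rows of the representations of the $[z_i]$ and of the probes by $O(\ell^{-9})$. The argument above then applies to the three remaining columns, restricted to the old rows. For decoding, node 1 tries all $k$ columns. ∎

### 4.4 Storing Only Columns

The federated algorithms of [1] store column blocks only. In that layout, similarity does not help.

**Theorem 3.** *For every $k\ge3$ there is a constant $\varepsilon>0$ with the following property. Suppose that two nodes store only $M_{:J_1}$ and $M_{:J_2}$, and must produce the same outputs as before. Then a $(1+\varepsilon)$-approximation with success probability $2/3$ needs $\Omega(n)$ bits, on a family of inputs with $m=O(n)$, $\|M\|_F\le1$, $\mathrm{OPT}\ge n^{-O(1)}$ and $\rho=O(1)$.*

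*Proof.* Use the same construction with $\bar\rho=1$, $\eta=1/2$ and arbitrary large $\ell$, and replace $g_r$ by $He_r$. Each column still depends only on the signs of its owner. All anchors and probes now lie in the range of $H$. Hence $F_\perp=0$, and the similarity argument applies with $E=0$. The rest of the proof is unchanged. ∎

With row and column blocks, Theorem 1 solves these same inputs with $\operatorname{polylog}n$ bits.

## 5 Conclusion

When every node stores a row block and a column block, the communication needed for nearly optimal NMF is controlled by the similarity $\rho$. At a given similarity, the dimensions enter only through logarithms. For fixed $k\ge3$, the term $\rho/\varepsilon^2$ in our protocol cannot be improved beyond logarithmic factors.

We have not optimized the power of $k$ or the terms $N\varepsilon^{-4}$ and $\varepsilon^{-10}$. The exhaustive search makes PSNMF a result about communication rather than a practical solver, and we make no privacy claim for it. Replacing that search by a local method on the leader's score is a natural next step.

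## Appendix A: Proofs of Lemmas 1–3

Fix a matrix $X$ and a matrix $L$ with orthonormal columns, and put $E=(I-LL^\top)X$. On the event of Fact 1,
$$X-L(SL)^\dagger SX=E-L(SL)^\dagger SE .$$
It follows that
$$\|X-L(SL)^\dagger SX\|\le5\|E\|+\frac{2\|E\|_F}{\sqrt d},\qquad\|X-L(SL)^\dagger SX\|_F\le4\|E\|_F.\tag{7}$$

*Proof of Lemma 1.* Let $s=k+\lceil k/\varepsilon^2\rceil$. Since $\|M-M_k\|_F^2\le\Lambda$, we have $\|M-M_s\|\le\tau$ and $\|M-M_s\|_F^2\le\Lambda$.

Draw a Gaussian sketch $S$ with $d=\Theta(s+w)$ rows, so that $\sqrt{\Lambda/d}\le\tau$. Apply (7) to $M^\top$ and the right singular vectors of $M_s$. This gives a matrix $\Xi$ with $\|\Xi\|\le2$ such that $M-MS^\top\Xi$ has spectral norm $O(\tau)$ and Frobenius norm $O(\sqrt\Lambda)$.

Each node computes its rows of $MS^\top$ and rounds them. Call the result $A_0$. Because $\Xi$ is bounded, the same two bounds hold for $M-A_0\Xi$. An All-Reduce gives $A_0^\top A_0$ exactly. Each node can then compute its rows of a common orthonormal basis $L$ of the range of $A_0$. The two bounds also hold for $(I-LL^\top)M$.

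Draw a second sketch $S'$ with $\Theta(d)$ rows. An All-Reduce gives $S'L$ up to a negligible error. Since $\sigma_{\min}(S'L)\ge1/2$, the error in its pseudoinverse is negligible too. Each node computes its columns of $(S'L)^\dagger S'M$ and rounds them. Call the result $B_0$. By (7),
$$\|M-LB_0\|=O(\tau),\qquad\|M-LB_0\|_F^2=O(\Lambda).$$

A last All-Reduce gives $B_0B_0^\top$ exactly. Let $W\Sigma^2W^\top$ be its eigendecomposition, restricted to eigenvalues at least $\tau^2$. Put $P=LW\Sigma$ and $Q=B_0^\top W$. Then $P\Sigma^{-1}Q^\top$ is $LB_0$ with its singular values below $\tau$ removed.

The squared singular values of $LB_0$ beyond the $k$-th sum to at most $\|LB_0-M_k\|_F^2=O(\Lambda)$. So the removed part has spectral norm at most $\tau$ and squared Frobenius norm at most $k\tau^2+O(\Lambda)=O(\Lambda)$. For the same reason, $t\le k+O(\Lambda/\tau^2)=O(k/\varepsilon^2)$. Each All-Reduce carries $O(d^2)$ numbers. ∎

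*Proof of Lemma 2.* Put $\gamma=\varepsilon\Lambda/k$. Let $(U_0,V_0)$ be a global minimizer, over nonnegative matrices, of
$$\Psi(U,V)=\|\tilde M-UV^\top\|_F^2+\gamma\|U\|_F^2+\gamma\|V\|_F^2 .$$

Scale the columns $u_l$ of $U^*$ and $v_l$ of $V^*$ so that $\|u_l\|=\|v_l\|$. Nonnegativity gives $\sum_l\|u_l\|^2\|v_l\|^2\le\|X^*\|_F^2\le4$. Hence $\|U^*\|_F^2+\|V^*\|_F^2\le4\sqrt k$, and
$$\Psi(U_0,V_0)\le\|\tilde M-X^*\|_F^2+4\varepsilon\Lambda=O(\Lambda).$$

Define
$$A=(V_0^\top V_0+\gamma I)^{1/2},\qquad T=A^{-1}V_0^\top Q\Sigma^{-1}.$$
Then $\|V_0A^{-1}\|\le1$ and $\|T\|\le1$. As a function of the $i$-th row $u$ of $U$, the value $\Psi(U,V_0)$ equals $\|Au-Tp_i\|^2$ plus a constant. So the rule $(A,T)$ produces $U_0$.

Next, let $V\ge0$ minimize $\Psi(U_0,V)+\gamma\|VA^{-1}\|_F^2$. In the same way, $V$ is produced by the rule
$$B=(U_0^\top U_0+\gamma I+\gamma A^{-2})^{1/2},\qquad T'=B^{-1}U_0^\top P\Sigma^{-1}.$$
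The definition of $B$ gives $\|U_0B^{-1}\|\le1$, $\|T'\|\le1$ and $\|A^{-1}B^{-1}\|^2\le1/\gamma$. Comparing $V$ with $V_0$, we obtain
$$\Psi(U_0,V)+\gamma\|VA^{-1}\|_F^2\le\Psi(U_0,V_0)+\gamma k .$$
This proves the error bound. Global minimality gives $\Psi(U_0,V)\ge\Psi(U_0,V_0)$, so it also proves $\|VA^{-1}\|_F^2\le k$.

It remains to round the rules. We have $\|U_0\|_F^2+\|V_0\|_F^2=O(\Lambda/\gamma)$, so $A$, $B$ and their inverses have norm $2^{O(w)}$. Suppose that $u$ minimizes $u^\top\Gamma u-2y^\top u$ over $u\ge0$, and that $u'$ does so for $(\Gamma',y')$. Adding the two optimality conditions gives
$$\lambda_{\min}(\Gamma')\,\|u-u'\|\le\|y-y'\|+\|\Gamma-\Gamma'\|\,\|u\| .$$
Rounding the rules therefore changes the factors and all stated quantities negligibly. ∎

*Proof of Lemma 3.* By (1), $MM^\top\preceq\rho(CC^\top+\Lambda I)$. Hence
$$M=\sqrt\rho\,(CW_1+\sqrt\Lambda\,W_2)\qquad\text{with }\|W_1\|,\|W_2\|\le1 .$$

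Since $C$ is a submatrix of $M$, we have $\|C-C_k\|_F^2\le\Lambda$. Draw a Gaussian sketch $S$ with $\Theta(k+w)$ rows, and let $\bar C$ be $CS^\top$ rounded. Row $i$ of $\bar C$ is known to the leader and to the owner of $i$. By (7), $\|C-\bar C\,\Xi\|_F=O(\sqrt\Lambda)$ for some $\Xi$.

Let $L$ consist of the head columns of $Q\Sigma^{-1}$. There are at most $k$ of them, and they are orthonormal. Let $P_0$ consist of the head coordinates of the $p_i^\flat$. Up to rounding, $P_0=\tilde ML$. Therefore
$$\|P_0-\sqrt\rho\,\bar C\,\Xi W_1L\|_F\le O(\sqrt\Lambda)+O(\sqrt{\rho\Lambda})+\sqrt{\rho\Lambda}\,\|W_2L\|_F=O(\sqrt{k\rho\Lambda}).$$

An All-Reduce gives the Gram matrix of $[\bar C,P_0]$ exactly. From it, all nodes compute the same least-squares solution $\bar C^\dagger P_0$. The rows of $\bar C\bar C^\dagger P_0$ are the required proxies. ∎

## Appendix B: Proof of Theorem 1

### B.1 Proof of Lemma 5

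All Gram matrices here have norm $O(1)$. We use nets of unit spheres with mesh $2^{-cw}$. For matrices of norm $O(1)$, an inequality between quadratic forms on such a net extends to all unit vectors with a negligible error.

*The head.* Apply Lemma 4 to the records $p_i^\flat$ and the proxies $\hat p_i$, with $\nu=\varepsilon\sqrt\Lambda/5$. Use the functions
$$p\mapsto x^\top(p,\phi(p))/3,$$
where $\phi$ ranges over the rules and $x$ over a net of the unit sphere in the range of $\Pi$. These functions are 1-Lipschitz.

On vectors supported on the head, $\phi$ depends only on $A$ and on at most $k$ columns of $T$. Hence $\log|\mathcal F|=O(k^2w)$, and a record has $O(kw)$ bits. Lemma 3 gives $\Delta/\nu^2=O(k\rho/\varepsilon^2)$. The cost is thus $(kw)^{O(1)}(N+\rho/\varepsilon^2)$ bits.

For every rule and net point $x$, the number $y_x=9b_f^2$ satisfies
$$x^\top G^\flat x\le y_x\le(1+\varepsilon)\,x^\top G^\flat x+\varepsilon\Lambda .$$
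The leader picks a positive semidefinite matrix $\hat G=\Pi\hat G\Pi$ of norm $O(1)$ that satisfies these inequalities in place of $G^\flat$. One exists, since $G^\flat$ is such a matrix. Put $G_1=(1+\varepsilon)\hat G+2\varepsilon\Lambda\Pi$. Then
$$G^\flat\preceq G_1\preceq G^\flat+O(\varepsilon)(G^\flat+\Lambda\Pi).\tag{8}$$

*The tail.* Let $x$ range over a net of the unit sphere of $\mathbb R^{t+k}$. Apply the basic step (4) to $g=Yx$ and $g'=Y^\flat x$, for all rules. We may replace each $p_i$ by its rounded value, which changes $G$ negligibly. Take $e_i=3\|p_i-p_i^\flat\|$, rounded upward, and sample with probabilities proportional to $e_i^2$. By (2), $D=O(k\Lambda)$. A sampled record $p_i$ determines both $g_i$ and $g_i'$.

We have $\|g\|\le\|g'\|+O(\sqrt{k\Lambda})$. Let $\nu$ be a small constant times $\varepsilon^3\sqrt{\Lambda/k}$. Then (4) gives estimates $d_x$ with
$$|d_x-x^\top(G-G^\flat)x|\le\varepsilon^3(x^\top G_1x+\Lambda).$$
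This takes $O(k^2\varepsilon^{-6}\cdot k^2w\varepsilon^{-2})$ records of $O(kw\varepsilon^{-2})$ bits each, and $O(Nw)$ further bits.

The leader picks a symmetric matrix $G_2$ of norm $O(1)$ that satisfies these inequalities in place of $G-G^\flat$. Then
$$\pm\big(G_2-(G-G^\flat)\big)\preceq3\varepsilon^3(G_1+\Lambda I).$$
Together with (8), this shows that $G_+=G_1+G_2+3\varepsilon^3(G_1+\Lambda I)$ has the required property. The columns are treated in the same way. ∎

### B.2 Proof of Theorem 1

*The score of a stable pair.* By (5) and Lemma 5, the score $\operatorname{tr}(\Omega^\top G_+\Omega G_+')$ is at least $\|\tilde M-UV^\top\|_F^2$ for every pair of rules. We bound it from above for the pair of Lemma 2. Put
$$Z=\begin{bmatrix}Y^\flat\\ \sqrt\Lambda\,\Pi\\ \varepsilon\sqrt\Lambda\,I\end{bmatrix}=\begin{bmatrix}Y\\0\\0\end{bmatrix}+E,$$
and define $Z'$ and $E'$ likewise for the columns. Lemma 5 says that $G_+\preceq Y^\top Y+O(\varepsilon)Z^\top Z$. The score is therefore at most
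$$\|Y\Omega Y'^\top\|_F^2+O(\varepsilon)\big(\|Z\Omega Y'^\top\|_F^2+\|Y\Omega Z'^\top\|_F^2\big)+O(\varepsilon^2)\|Z\Omega Z'^\top\|_F^2 .\tag{9}$$

We have three bounds.

- By Lemma 2, $\|Y\Omega Y'^\top\|_F=O(\sqrt\Lambda)$.
- By (2), the Lipschitz property of $\phi$ and $t=O(k/\varepsilon^2)$, both $\|E\|_F$ and $\|E'\|_F$ are $O(\sqrt{k\Lambda})$.
- By (3), the matrices $Y\Omega=[P\Sigma^{-1},-UB^{-1}]$ and $Y'\Omega^\top=[Q\Sigma^{-1},-VA^{-1}]$ have spectral norm $O(\sqrt k)$.

Hence $\|Z\Omega Y'^\top\|_F$ and $\|Y\Omega Z'^\top\|_F$ are $O(k\sqrt\Lambda)$, and
$$\|Z\Omega Z'^\top\|_F\le O(k\sqrt\Lambda)+\|E\Omega E'^\top\|_F .$$

Split $E=[E_1,E_2]$ into its first $t$ and last $k$ columns. The matrix $E_1\Sigma^{-1}$ has three blocks of rows. Up to sign and rounding, the first consists of the tail columns of $P\Sigma^{-1}$, so its norm is $O(1)$. The second has norm at most 1, by the definition of the head. The third has norm at most $\varepsilon\sqrt\Lambda/\tau=\sqrt k$. With the last bound in (3), we obtain
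$$\|E\Omega E'^\top\|_F\le\|E_1\Sigma^{-1}\|\,\|E'\|_F+\|E\|_F\,\|A^{-\top}B^{-1}\|\,\|E'\|_F=O\big(k^{3/2}\sqrt{\Lambda/\varepsilon}\big).$$

So (9) is at most $\|\tilde M-X^*\|_F^2+O(k^3\varepsilon\Lambda)$. The leader minimizes the score. The product $X$ returned by Algorithm 1 thus satisfies
$$\|\tilde M-X\|_F^2\le\|\tilde M-X^*\|_F^2+O(k^3\varepsilon\Lambda).\tag{10}$$

*Returning to $M$.* Since $k^3\varepsilon\le1$, both $X$ and $X^*$ are within $O(\sqrt\Lambda)$ of $\tilde M$ in Frobenius norm. Their difference has rank at most $2k$. Hence
$$|\langle M-\tilde M,\,X^*-X\rangle|\le\|M-\tilde M\|\,\sqrt{2k}\,\|X^*-X\|_F=O(\varepsilon\Lambda).$$
Expanding the squares gives
$$\|M-X\|_F^2-\|M-X^*\|_F^2=\|\tilde M-X\|_F^2-\|\tilde M-X^*\|_F^2+2\langle M-\tilde M,\,X^*-X\rangle .$$
By (10), this is $O(k^3\varepsilon\Lambda)$.

Now replace $\varepsilon$ by a small constant times $\varepsilon/k^3$. Algorithm 1 then has error at most $\mathrm{OPT}+\varepsilon\Lambda$. Its cost is that of Lemmas 1, 3 and 5, plus $O(N\log|\mathcal R|)$ bits for the broadcast. This is within the stated bound.

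*Finding the scale.* The nodes can estimate the error of distributed factors as follows. They draw a Gaussian sketch $S$ with $\Theta(w)$ rows and compute $SV$ by an All-Reduce. They then add up their shares of $\|MS^\top-U(SV)^\top\|_F^2$. By Fact 1, the result lies between $0.81$ and $1.21$ times the squared error, up to a negligible term.

Start with $\Lambda=1$. While $\Lambda\ge2\delta$, run Algorithm 1 with target error $\mathrm{OPT}+\Lambda/10$ and estimate the error of its output.

- If the estimate is at most $0.4\Lambda$, then $\mathrm{OPT}\le\Lambda/2$. Halve $\Lambda$ and continue.
- Otherwise $\mathrm{OPT}+\Lambda/10\ge0.3\Lambda$, so $\Lambda\le5\,\mathrm{OPT}$. Stop.

Throughout, $\Lambda\ge\mathrm{OPT}_\delta$, and at the end $\Lambda\le5\,\mathrm{OPT}_\delta$. A final run with target error $\mathrm{OPT}+\varepsilon\Lambda/5$ gives the guarantee of the theorem. There are $O(w)$ runs, each of which succeeds with high probability. A union bound completes the proof. ∎

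## Appendix C: Proof of Lemma 7

Let $W$ have columns $[z_\ell]$, $[z_{2\ell}]$ and $[z_{3\ell}]$. Its singular values are $\Theta(1)$. The hypothesis then forces $U$ to have rank 3, so we may normalize its columns.

*Reduction to a triangle.* We have $W=U\Gamma+O(\zeta)$ for a nonnegative $3\times3$ matrix $\Gamma$. Since $\|U\|\le\sqrt3$, it follows that $\sigma_{\min}(\Gamma)=\Omega(1)$. Thus $U=W\Gamma^{-1}+O(\zeta)$, and each column of $U$ equals $Hy+O(\zeta)$ for some $y\in\mathbb R^3$ with $\|y\|=\Theta(1)$.

Nonnegativity on the strong rows gives $2y_3\ge\max\{|y_1|,|y_2|\}-O(\zeta)$. Hence $y_3=\Theta(1)$, and we can write $Hy=y_3[v]$.

Nonnegativity on the weak rows, together with $\bar\rho\le\ell$, gives
$$-b_i^\top v\le2\cos(\pi/K)+O(\zeta\ell)\qquad\text{for all }i.$$
Some $-b_i$ is within angle $\pi/K$ of $v$, so $\|v\|\le2+O(\zeta\ell)$.

Let $\mathcal T$ be the convex hull of the three points $v$. By (6), the $[z_i]$ are represented with bounded coefficients. So each $z_i$ is within $O(\zeta)$ of $\mathcal T$. The polygon with vertices $z_i$ contains the unit disc. Hence $\mathcal T$ contains the disc of radius $1-O(\zeta)$ about the origin.

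*The triangle is nearly equilateral.* Take an edge of $\mathcal T$ with outer unit normal $a$, at distance $d\ge1-O(\zeta)$ from the origin. For either endpoint $v$,
$$\cos\angle(a,v)=d/\|v\|\ge\tfrac12-O(\zeta\ell).$$
Each of the six angles obtained in this way is at most $\pi/3+O(\zeta\ell)$.

The edges subtend a total angle of $2\pi$ at the origin, and each edge subtends at most the sum of its two angles. So all six angles equal $\pi/3\pm O(\zeta\ell)$, and the two endpoints of an edge lie on opposite sides of its normal. It follows that $d=1\pm O(\zeta\ell)$ and $\|v\|=2\pm O(\zeta\ell)$.

*Its orientation is fixed.* Let $\theta\in[0,\pi/K]$ be the angle between $a$ and the nearest $a_i$. Then
$$d+O(\zeta)\ge\max_ia^\top z_i=\frac{\cos(\pi/K-\theta)}{\cos(\pi/K)}\ge1+\frac{\pi\theta}{2K}.$$
The last inequality holds at both ends of the interval, and hence throughout by concavity. Therefore $\theta=O(\zeta\ell^2)$.

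The vertices of $\mathcal T$ are thus within $O(\zeta\ell^2)$ of those of some $\mathcal T_j$, which proves the lemma. ∎

## References

[1] Y. Qian, C. Tan, D. Ding, H. Li, and N. Mamoulis, "Fast and secure distributed nonnegative matrix factorization," arXiv:2009.02845, 2020.

[2] R. Kannan, G. Ballard, and H. Park, "MPI-FAUN: An MPI-based framework for alternating-updating nonnegative matrix factorization," *IEEE Trans. Knowl. Data Eng.*, vol. 30, no. 3, 2018.

[3] T. Gao and C. Chu, "DID: Distributed incremental block coordinate descent for nonnegative matrix factorization," arXiv:1802.08938, 2018.

[4] R. Kannan, S. Vempala, and D. P. Woodruff, "Principal component analysis and higher correlations for distributed data," in *COLT*, 2014.

[5] C. Boutsidis, D. P. Woodruff, and P. Zhong, "Optimal principal component analysis in distributed and streaming models," in *STOC*, 2016.

[6] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," in *STOC*, 2009.

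[7] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, vol. 38, no. 4, 2017.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, no. 2, 2011.

[9] A. Chaudhry and E. Rebrova, "Learning nonnegative matrix factorizations from compressed data," arXiv:2409.04994, 2024.

[10] D. Feldman and M. Langberg, "A unified framework for approximating and clustering data," in *STOC*, 2011.

[11] I. Razenshteyn, Z. Song, and D. P. Woodruff, "Weighted low rank approximations with provable guarantees," in *STOC*, 2016.

[12] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *STOC*, 2012.

[13] A. Moitra, "A singly-exponential time algorithm for computing nonnegative rank," arXiv:1205.0044, 2012.

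[14] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874, 2026.

[15] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *ICML*, 2020.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.

[17] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, vol. 5, no. 4, 1992.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, no. 3, 2009.
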